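\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[english]{babel}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Note on the Optimal Number of Public Facilities\\ of Different Qualities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A planner divides a fixed budget of quality among facilities that cost nothing to open. Individuals are spread uniformly over a bounded convex region of $\R^d$, $d\geq2$, pay quadratic transportation costs, and value quality $q$ at $\theta q^\alpha$, with $0<\alpha\leq1$. We prove that a social optimum with finitely many facilities exists for every region and every $\theta$ if and only if $\alpha<2/(2d+1)$. In the plane the threshold is $2/5$. Below it, we find the optimal number and spacing of the facilities up to constant factors. We also prove that the ratio between the best and the worst quality consumed is bounded in $\theta$, for every region, if and only if $\alpha<1/(d+1)$.
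\end{abstract}

\section{Introduction}
We ask how many facilities a planner should open when the only scarce resource is quality. Think of a health authority that divides a given staff among clinics: each further clinic shortens some journeys and thins the staff of the others. Giovanniello and Tonin (2020) analyse this trade-off for two facilities on the Hotelling line, with a utility that is linear in quality or in its square root, and they leave the choice of the number of facilities open. We keep their budget constraint and their quadratic transportation cost. Individuals now live in a bounded convex region of $\R^d$, $d\geq2$, and value quality $q$ at $\theta q^\alpha$. As there is no fixed cost, the first question is whether the planner ever stops opening facilities.

We begin with low elasticities $\alpha$. If $\alpha<2/(2d+1)$, every social optimum gives positive quality to finitely many facilities and needs no others. For small $\theta$ their number is of order $\theta^{-d/(2-\alpha d)}$. If $\alpha<1/(d+1)$, the optimum is moreover egalitarian up to a factor that does not depend on $\theta$.

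We then show that both thresholds are exact, endpoints included. For $2/(2d+1)\leq\alpha<2/(d+2)$ we construct a region and a valuation at which the budget must be split among infinitely many facilities. For $\alpha\geq2/(d+2)$ and small $\theta$, no region has a finite optimum. In the plane the three critical elasticities are $1/3$, $2/5$ and $1/2$.

They can be understood as follows. A new facility whose quality is worth a small amount $w$ takes a share of order $w^{1/\alpha}$ of the budget. It helps those individuals within distance $\sqrt w$ whose utility is well below $w$. If they fill a ball of radius $\sqrt w$, the gain is of order $w^{1+d/2}$. If they only fill a ball of radius $w$, it is of order $w^{1+d}$. Our main observation concerns an intermediate case. When two facilities of an optimum are close to each other, everybody on the segment between them is poorly served. A new facility then helps a tube of length $\sqrt w$ and width $w$, and gains $w^{d+1/2}$.

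Once qualities are optimized out, welfare depends on the market shares $m_k$ through $\sum m_k^p$, with $p=1/(1-\alpha)>1$. This links the model to optimal location and quantization under an entropy constraint. Bouchitt\'e et al.\ (2011) study the asymptotic value of such problems, including $p>1$. The scaling threshold $p=1+2/d$, that is $\alpha=2/(d+2)$, comes from that literature, and we do not claim it as new. The finiteness results we know of concern concave penalties, as in Buttazzo and Santambrogio (2005), or Shannon entropy, as in Gy\"orgy et al.\ (2003). They correspond to $p\leq1$, where a vanishing market has an unbounded cost per head. For certain $p<1$ in the plane, Bourne et al.\ (2014) and Bourne and Cristoferi (2021) bound the size of each market from below, and we borrow the idea of merging two markets from this work.\footnote{For a given number of identical facilities, bounds on optimal spacing are in Gruber (2004). For the optimal number of public facilities without a quality choice, see Cremer et al.\ (1985).} In our model, markets can shrink to zero as $\theta$ approaches a positive value as soon as $\alpha\geq1/(d+1)$, so we bound distances instead of sizes. We are not aware of an earlier finiteness theorem for $p>1$ and $d\geq2$, or of an earlier appearance of the thresholds $1/(d+1)$ and $2/(2d+1)$.

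Section 2 sets up the model. Section 3 proves the bounds that hold below the thresholds, and Section 4 shows that they fail from the thresholds onwards. Section 5 lists open questions. Four lemmas are proved in the Appendix.

\section{Mathematical model}
A \emph{region} is a compact convex set $I\subset\R^d$, $d\geq2$, with non-empty interior. The population is the uniform probability measure $\mu$ on $I$.

A \emph{configuration} is a finite or countable family of facilities with locations $x_k\in I$ and qualities $q_k\geq0$ such that $\sum_kq_k=1$. Facility $k$ is \emph{funded} if $q_k>0$. It offers the individual located at $i\in I$ the utility
\begin{equation}\label{utility}
u_k(i)=w_k-|i-x_k|^2,\qquad w_k=\theta q_k^\alpha,
\end{equation}
where $\theta>0$ and $0<\alpha\leq1$. A \emph{social optimum} is a configuration that maximizes
\begin{equation}\label{welfare}
W=\int_IU\,d\mu,\qquad U(i)=\sup_ku_k(i).
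\end{equation}
The function $U$ is Lipschitz, and $U(i)+|i|^2$ is convex because it is a supremum of affine functions. The \emph{market} of facility $k$ is the closed convex set $M_k=\{i\in I:u_k(i)=U(i)\}$, and its \emph{share} is $m_k=\mu(M_k)$.

\begin{remark}
As in Giovanniello and Tonin (2020), facilities of quality zero are allowed. Adding a dense set of them offers everybody a service of quality zero at home, and replaces $U$ by $U_+=\max\{U,0\}$. Hence $U\geq0$ at a social optimum, and $M_k$ lies within distance $\sqrt{w_k}$ of $x_k$. Also, the welfare of any configuration is approached by finite ones. So if no optimum is finite, every finite configuration is beaten by another finite configuration.
\end{remark}

We write $\beta=1/\alpha$ and, for $\alpha<1$, $p=1/(1-\alpha)$, so that $(p-1)(\beta-1)=1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

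\section{Social optimum}
A social optimum always exists, by Lemma \ref{compact}. Let $\alpha<2/(d+2)$. Lemma \ref{necessary} shows that at an optimum $U>0$ almost everywhere, that the markets of the funded facilities partition $I$ up to null sets, and that each funded facility lies at the centroid of its market. In particular $U(x_k)=w_k$. With $X=(\sum_km_k^p)^{1/p}$ and $\bar w=\max_kw_k$, the lemma also gives
\begin{align}
w_k&=\theta\,(m_k/X)^{p-1}&&\text{for funded }k,\label{foc}\\
(2^\alpha-1)\max\{w_k,w_l\}&\leq|x_k-x_l|^2&&\text{for funded }k\neq l,\label{merge}\\
\int\big(w-|i-x|^2-U(i)\big)_+\,d\mu&\leq\bar w\,(w/\theta)^\beta&&\text{for }x\in I,\ 0<w\leq\theta.\label{entry}
\end{align}
These conditions say that the planner gains nothing by reallocating quality, by merging two facilities, or by opening a new one.

\begin{theorem}\label{finite}
Let $\alpha<2/(d+2)$ and $r=\min\{1,\theta^{1/(2-\alpha d)}\}$. There are constants $c,C$, depending only on $I$ and $\alpha$, such that the following hold at every social optimum.
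\begin{itemize}
\item[(i)] Almost every individual uses a funded facility within distance $Cr$, and closing the unfunded facilities changes nobody's utility.
\item[(ii)] If $\alpha<2/(2d+1)$, any two funded facilities are at least $cr$ apart. Their number lies between $cr^{-d}$ and $Cr^{-d}$.
\item[(iii)] If $\alpha<1/(d+1)$, then $q_k\leq Cq_l$ and $m_k\leq Cm_l$ for all funded $k,l$.
\end{itemize}
\end{theorem}

Part (ii) plays the last two conditions against each other. Two nearby facilities must both be of low quality, or the planner would merge them. But then the individuals between them are so badly off that the planner would open a better facility there.\footnote{Theorem \ref{finite} and its proof remain valid for any population density bounded between two positive constants, with $c$ and $C$ depending on these bounds.}

\begin{proof}
(i) The supremum of $u_k$ over the funded facilities is continuous and equals $U$ almost everywhere, hence everywhere. For $\theta\geq1$ the bound on distances is trivial.

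Let $\theta\leq1$, so that $\theta^\beta=r^{2\beta-d}$. For some $a\in(0,\frac12]$ depending only on $I$, the region contains $\lceil r^{-d}\rceil$ disjoint balls of radius $ar$. Facilities of equal quality at their centres have $w_k\geq r^2/2$ and give utility at least $r^2/4$ on these balls. By the Remark, the optimal welfare is therefore at least $cr^2$. By (\ref{foc}), $\theta X=\sum m_kw_k\geq W\geq cr^2$. The best facility has share at most $C\bar w^{d/2}$, so (\ref{foc}) gives
\[
(\bar w/\theta)^{\beta-1}\leq C\bar w^{d/2}\theta/r^2,\qquad\text{that is}\qquad(\bar w/r^2)^{\beta-1-d/2}\leq C.
\]
Since $\beta>1+d/2$, we get $\bar w\leq Cr^2$, which proves (i).

We record three facts, valid for every $\theta$. First, $U$ is $Cr$-Lipschitz, because its gradient on $M_k$ is $-2(i-x_k)$ and $I$ is convex. Second, again by convexity, a ball of radius $h\leq1$ centred in $I$ has share at least $ch^d$. Third, we have $r^2\leq\theta$ and $\bar w\theta^{-\beta}\leq Cr^{d+2-2\beta}$, where for $\theta\geq1$ we use $\bar w\leq\theta$. So (\ref{entry}) yields
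\begin{equation}\label{scaled}
\int\big(w-|i-x|^2-U(i)\big)_+\,d\mu\leq Cr^{d+2}(w/r^2)^\beta\qquad\text{for }0<w\leq r^2.
\end{equation}

(ii) Let $L=|x_k-x_l|$ for two funded facilities. By (\ref{merge}), $L>0$, and we may assume $L\leq r$. Again by (\ref{merge}), $U\leq CL^2$ at both ends of the segment $[x_k,x_l]$. As $U(i)+|i|^2$ is convex, $U\leq(C+\frac14)L^2$ on the whole segment.

Let $T$ be the set of individuals within distance $h=L^2/r\leq L$ of the segment. At least $L/(2h)$ disjoint open balls of radius $h$ can be centred on the segment, so $\mu(T)\geq cLh^{d-1}$. By the Lipschitz bound, $U(i)+|i-x_k|^2\leq C_1L^2$ on $T$ for some constant $C_1$. If $2C_1L^2>r^2$, then $L\geq cr$. Otherwise (\ref{scaled}), with $x=x_k$ and $w=2C_1L^2$, gives $L^3h^{d-1}\leq Cr^{d+2}(L/r)^{2\beta}$, that is
\[
(L/r)^{2d+1}\leq C(L/r)^{2\beta}.
\]
Since $2\beta>2d+1$, we obtain $L\geq cr$ again. This bounds the number of funded facilities by $Cr^{-d}$. The lower bound holds because, by (i), each share is at most $Cr^d$.

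(iii) We claim that $w_k\geq cr^2$ for each funded $k$. We may assume $w_k\leq r^2$. Within distance $w_k/r$ of $x_k$ we have $U(i)+|i-x_k|^2\leq C_2w_k$. Either $2C_2w_k>r^2$, or (\ref{scaled}) with $w=2C_2w_k$ gives $(w_k/r^2)^{d+1}\leq C(w_k/r^2)^\beta$. As $\beta>d+1$, the claim follows.

If at least two facilities are funded, then $\bar w\leq Cr^2$. This was shown above for $\theta\leq1$, and it follows from (\ref{merge}) for $\theta\geq1$. So $w_k/w_l$ is bounded, and so are $q_k/q_l=(w_k/w_l)^\beta$ and $m_k/m_l=(w_k/w_l)^{\beta-1}$.
\end{proof}

\section{Infinite and unequal configurations of facilities}
Each part of Theorem \ref{finite} breaks down as soon as $\alpha$ reaches the corresponding threshold.

\begin{theorem}\label{sharp}
\begin{itemize}
\item[(i)] Let $\alpha\geq2/(d+2)$, and let $I$ contain a ball of radius greater than $\sqrt\theta$. Then no finite configuration is a social optimum, and some social optimum leaves a positive share of individuals with quality zero.
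\item[(ii)] Let $2/(2d+1)\leq\alpha<2/(d+2)$. There are a region and a valuation $\theta$ for which every social optimum has infinitely many funded facilities.
\item[(iii)] Let $1/(d+1)\leq\alpha<2/(d+2)$. There is a polytope on which every social optimum with $\theta<1$ has at least two funded facilities, while the highest quality tends to $1$ as $\theta\uparrow1$.
\end{itemize}
\end{theorem}

The substantial part is (ii). We build a region with infinitely many corners that stick out of the unit ball by tiny amounts. A central facility with $w=1$ gives negative utility in all of them, and each corner then receives a facility of its own. The difficulty is that the optimum could jump over the value $w=1$ as $\theta$ varies. Most of the proof serves to exclude this.

We use the following regions. Let $b=1/\sqrt{d(d+2)}$, and let $P=-P$ be a planar region whose boundary is given in polar coordinates by $\varrho(\psi)$. Let $I(P)$ consist of the points $i=(y,z)\in\R^2\times\R^{d-2}$ such that
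\begin{equation}\label{coordinates}
y=(1-t)\varrho(\psi)(\cos\psi,\sin\psi),\qquad\|z\|_1\leq bt,\qquad0\leq t\leq1.
\end{equation}
This set is convex and centrally symmetric, and it equals $P$ when $d=2$. Let $P_0$ be the rhombus with vertices $(\pm1,0)$ and $(0,\pm b)$.

By Lemma \ref{single}, for $\alpha$ as in (ii) and $\theta\geq1$, the optimum on $I(P_0)$ has a single funded facility, at the origin. For $(P,\theta)$ near $(P_0,1)$, we give the index $0$ to the best facility, call the other funded facilities \emph{minor}, and put
\[
\Delta=|x_0|+|w_0-1|.
\]
In this setting constants depend only on $d$ and $\alpha$. We write $o(1)$ for a quantity that tends to zero, uniformly over optima and facilities, as $\theta\to1$ and $P\to P_0$ in the Hausdorff distance. Lemma \ref{minor} describes the minor facilities.

\begin{proof}
(i) We have $\int_{\R^d}(u_k)_+\,di=\kappa\,w_k^{1+d/2}$, with $\kappa$ depending only on $d$. Since $\alpha(1+d/2)\geq1$,
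\[
\operatorname{vol}(I)\,W\leq\kappa\sum_kw_k^{1+d/2}\leq\kappa\,\theta^{1+d/2}.
\]
Equality holds for one facility of quality $1$ at the centre of the given ball, together with a dense set of unfunded facilities. This proves the second claim.

At a finite optimum, the closed balls of centre $x_k$ and radius $\sqrt{w_k}$ would cover $I$, because $U\geq0$. Equality above would force them to lie in $I$ and to have disjoint interiors. Two such balls share at most one point, and the interior of $I$ stays connected when finitely many points are removed. So $I$ would be a single ball of radius at most $\sqrt\theta$, which is excluded.

(ii) For small $\phi>0$ and $n\geq1$, put
\[
\phi_n=2^{-n}\phi,\qquad\eps_n=\exp(-1/\phi_n),\qquad v_n=(1+\eps_n)(\cos\phi_n,\sin\phi_n).
\]
Let $P$ be the closed convex hull of the points $\pm v_n$ and $(0,\pm b)$, and let $I=I(P)$. As $\phi\to0$ we have $P\to P_0$, and any positive power of $\eps_n$ is negligible against any power of $\phi_n$, uniformly in $n$.

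The segment $[v_{n+1},v_n]$ has its normal at angle $(\phi_n+\phi_{n+1})/2+o(\phi_n)$. Thus these segments are edges of $P$, as is the segment from $v_1$ to $(0,b)$. Along an edge, $|\varrho'|/\varrho$ is the tangent of the angle between the radius and the normal. Hence
\begin{equation}\label{corner}
\varrho(\psi)\leq1+\eps_n-\phi_n|\psi-\phi_n|/10\qquad\text{on the sector }S_n=\{|\psi-\phi_n|\leq\phi_n/8\}.
\end{equation}
The sectors $\pm S_n$ have disjoint ranges of angles. Outside them $\varrho\leq1$, because the norm is convex along each edge.

Take two social optima for the same $\theta$ near $1$, possibly equal, and mark the second by primes. Let $D=\Delta+\Delta'$. The first two steps prove that
\begin{equation}\label{key}
|x_0-x_0'|+|w_0-w_0'|\leq D/4.
\end{equation}
Call the sectors $\pm S_n$ \emph{deep} if $\eps_n>2D$. By Lemma \ref{minor} with $e=2D$, the minor markets that meet no deep sector have total share $o(1)D$.

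\emph{Step 1: in each optimum, a deep sector meets exactly one minor market.} Take a minor market that meets a deep sector, and choose such a sector with the least index, say $S_n$. Then $\varrho\leq1+\eps_n$ on the market, so $|i|\geq1-C\eps_n$ there by Lemma \ref{minor}. In $S_n$ we have $|i|\leq(1-t)\varrho+bt\leq\varrho-t/2$. By (\ref{corner}), the points of the market in $S_n$ satisfy
\[
\phi_n|\psi-\phi_n|+t\leq C\eps_n.
\]
They therefore avoid the sides of the sector. Being connected, the whole market lies in $S_n$, and in the ball $B_n$ of centre $(v_n,0)$ and radius $R_n=C\eps_n/\phi_n$. It follows that all minor markets meeting a deep sector $S_n$ lie in $S_n\cap B_n$.

Let $m$ be their total share. Individuals within $\eps_n/4$ of $(v_n,0)$ have $u_0\leq-\frac32\eps_n+3\Delta<0$, so $m\geq c\eps_n^d$. Suppose that there are at least two such markets. By (\ref{foc}) and (\ref{merge}), each has $m_k^{p-1}\leq CR_n^2$. Pool them into one. Transportation costs rise by at most $mR_n^2$, and $X^p$ rises by at least $m(m^{p-1}-CR_n^2)$. Since $X\leq1$, the rise in $X$ is at least $1/p$ times the rise in $X^p$. Now $\alpha<2/(d+2)$ means $d(p-1)<2$, so $R_n^2=o(1)m^{p-1}$. Pooling thus increases the objective (\ref{partition}), contrary to Lemma \ref{necessary}.

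\emph{Step 2: comparison of the two optima.} Fix a deep sector, say $S_n$. Let $x,w,u,M,m$ describe its minor facility in the first optimum, and $x',w',u',M',m'$ in the second. Put $\sigma=\mu(M\triangle M')$. The points $x,x'$ are centroids, $m,m'\geq c\eps_n^d$, and $w=w_0(m/m_0)^{p-1}$ with $1<p<2$. Therefore
\[
|x-x'|\leq CR_n\eps_n^{-d}\sigma,\qquad|w-w'|\leq C\big(\eps_n^{d(p-2)}\sigma+D+|m_0-m_0'|\big).
\]
The functions $g=u-u_0$ and $g'=u'-u_0'$ are affine, and $|\nabla g|=2|x-x_0|\geq1$. On $I\cap B_n$,
\[
|g-g'|\leq|w-w'|+4R_n|x-x'|+3D.
\]
By Step 1, $gg'\leq0$ almost everywhere on $M\triangle M'$, so $|g|\leq|g-g'|$ there. Up to a null set, $M\triangle M'$ thus lies in a slab of $B_n$, and
\[
\sigma\leq CR_n^{d-1}\Big(\eps_n^{d(p-2)}\sigma+R_n^2\eps_n^{-d}\sigma+D+|m_0-m_0'|\Big).
\]
Up to constants and powers of $\phi_n$, the two coefficients of $\sigma$ on the right are $\eps_n^{d(p-1)-1}$ and $\eps_n$. Both coefficients are $o(1)$, because $d(p-1)\geq2d/(2d-1)>1$. Hence
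\[
\sigma\leq CR_n^{d-1}\big(D+|m_0-m_0'|\big).
\]

Let $\Sigma\leq2$ be the sum of the numbers $\sigma$ over all deep sectors, plus the shares of the remaining minor markets of both optima. Then $|m_0-m_0'|\leq\mu(M_0\triangle M_0')\leq\Sigma$. As $\sum_nR_n^{d-1}=o(1)$, we get $\Sigma\leq o(1)(D+\Sigma)$, so $\Sigma\leq o(1)D$. The centroids satisfy $|x_0-x_0'|\leq C\Sigma$. Also $|X^p-X'^p|\leq2p\Sigma$, so (\ref{foc}) gives $|w_0-w_0'|\leq C\Sigma$. This proves (\ref{key}).

\emph{Step 3: choice of $\theta$.} Fix $\zeta>0$ so small that Steps 1 and 2 apply whenever $\phi\leq\zeta$ and $\theta\in[1,1+\zeta]$. By Lemmas \ref{compact} and \ref{single}, we can then fix $\phi$ so that $w_0>1$ at every optimum for $\theta=1+\zeta$. For $\theta=1$ we have $w_0\leq1$.

Consider the set of $\theta\in[1,1+\zeta]$ that admit an optimum with $w_0\leq1$, and the set of those that admit an optimum with $w_0\geq1$. These sets are non-empty, cover the interval, and are closed by Lemma \ref{compact}. So they meet, and some $\theta^*$ has optima with $w_0\leq1\leq w_0'$.

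Applying (\ref{key}) to any optimum and its mirror image under $i\mapsto-i$ gives $|x_0|\leq\Delta/4$, and so $|w_0-1|\geq\frac34\Delta$. For the two optima at $\theta^*$ it follows that
\[
\tfrac34D\leq w_0'-w_0\leq\tfrac14D.
\]
Thus $D=0$. Comparing any other optimum at $\theta^*$ with one of these, (\ref{key}) gives $\Delta\leq\Delta/4$. So every optimum at $\theta^*$ has $\Delta=0$. All sectors are then deep, and by Step 1 each contains a funded facility.

(iii) Take the polytope of Lemma \ref{single}(b). A single funded facility would lie at the origin. For $\theta<1$ it would give negative utility at $(1,0,\dots,0)$, contrary to Theorem \ref{finite}(i) and $U\geq0$. By Lemmas \ref{compact} and \ref{single}, the highest quality tends to $1$ as $\theta\uparrow1$.
\end{proof}

The region in (ii) is delicate and its valuation is finely tuned. On a simpler region, the same threshold produces large numbers of facilities over a whole interval of valuations.

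\begin{theorem}\label{blowup}
Let $2/(2d+1)\leq\alpha<2/(d+2)$. Let $P$ be the convex hull of $(0,\pm b)$ and the two arcs $\pm\{(\cos\psi,\sin\psi):|\psi|\leq\phi\}$, with $\phi>0$ small enough. On $I(P)$, every social optimum has exactly one funded facility if $\theta\geq1$. If $\theta<1$ is close enough to $1$, every social optimum has at least
\[
c\,(1-\theta)^{-(d-1)\alpha/(2-3\alpha)}
\]
funded facilities, where $c>0$ depends on $d$, $\alpha$ and $\phi$.
\end{theorem}

The number of facilities thus diverges just before it drops to one. As $\theta$ rises, the rim that the central facility serves badly becomes thinner. Each facility on the rim then receives less quality and reaches less far, so more of them are needed. For $\alpha<2/(2d+1)$, Theorem \ref{finite} rules this out on every region.

\begin{proof}
Here $\varrho\leq1$, so Lemma \ref{minor} with $e=0$ gives $1-m_0\leq o(1)\Delta$. The centroid of $I(P)$ is the origin, so $|x_0|\leq C(1-m_0)$. By (\ref{foc}), $\theta m_0^{p-1}\leq w_0\leq\theta$. Hence $\Delta\leq|1-\theta|+o(1)\Delta$, and $\Delta\leq2|1-\theta|$.

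For $\theta=1$ this leaves no minor facility. Raising $\theta$ adds more to (\ref{partition}) for the trivial partition, which has $X=1$, than for any other. So there is one funded facility for all $\theta\geq1$.

Now let $\eps=1-\theta>0$ be small. An individual with $|\psi|\leq\phi$ and $t<\eps/2$ has $|i|^2>\theta$, so $u_0$ is negative at $i$ or at $-i$. The minor markets thus have total share at least $c\eps^{d-1}$. Each lies in $\{t\leq C\eps\}$ and within $\sqrt{w_k}$ of $x_k$. With (\ref{foc}), this gives
\[
c\,w_k^{\beta-1}\leq m_k\leq C\eps^{d-1}\sqrt{w_k}.
\]
Therefore $\sqrt{w_k}\leq C\eps^{(d-1)/(2\beta-3)}$, and there are at least $c\eps^{-(d-1)/(2\beta-3)}$ minor facilities.
\end{proof}

\section{Conclusion}
Decreasing marginal utility of quality can do the work of a fixed cost. For a uniform population with quadratic transportation costs in dimension $d\geq2$, it keeps the optimum finite on all convex regions and at all valuations exactly when $\alpha<2/(2d+1)$. It keeps inequality in quality bounded exactly when $\alpha<1/(d+1)$. Two questions remain open for $2/(2d+1)\leq\alpha<2/(d+2)$. We do not know whether a polytope can require infinitely many facilities, or whether on a given region the optimum is finite for almost every valuation.

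\appendix
\section*{Appendix}
The first two lemmas give existence and the necessary conditions. The last two concern the regions of Section 4.

\begin{lemma}\label{compact}
A social optimum exists. Moreover, let regions $I_n$ converge to a region $I$ in the Hausdorff distance, and let $\theta_n\to\theta>0$. Take an optimum for each $(I_n,\theta_n)$ and list its funded facilities by decreasing quality, completing the list with unfunded ones. Along a subsequence the lists converge term by term, and the limit, together with a dense set of unfunded facilities, is an optimum for $(I,\theta)$.
\end{lemma}
\begin{proof}
Any sequence of such lists has a subsequence that converges term by term. The $k$-th quality is at most $1/k$, so the functions $U_+$ converge uniformly on $\R^d$, and their integrals converge.

Apply this to a maximizing sequence for $(I,\theta)$, or to the given optima. In both cases the limit of the integrals is at least the supremum of $W$ for $(I,\theta)$. In the second case this is because any configuration on $I$ can be projected onto $I_n$ without lengthening any journey from $I_n$. The limit has total quality at most $1$ and positive welfare. If the total were less than $1$, scaling the qualities up would exceed the supremum.
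\end{proof}

\begin{lemma}\label{necessary}
Let $\alpha<2/(d+2)$. At a social optimum $U>0$ almost everywhere, and (\ref{foc}), (\ref{merge}) and (\ref{entry}) hold. Each funded facility lies at the centroid of its market. Up to null sets, these markets form a partition of $I$ that maximizes
\begin{equation}\label{partition}
\theta\Big(\sum_k\mu(A_k)^p\Big)^{1/p}-\sum_k\min_x\int_{A_k}|i-x|^2\,d\mu
\end{equation}
among all finite or countable measurable partitions $(A_k)$.
\end{lemma}
\begin{proof}
Open a facility at $x$ with quality $\delta=(w/\theta)^\beta$, and multiply the other qualities by $1-\delta$. Each $u_k$ falls by at most $\delta\bar w$, so the new utility is at least $\max\{U,w-|i-x|^2\}-\delta\bar w$. This gives (\ref{entry}).

If $\{U=0\}$ had positive measure, we could take $x$ to be a Lebesgue density point of it. The left side of (\ref{entry}) would be at least $cw^{1+d/2}$ for small $w$, which is impossible as $\beta>1+d/2$. So $U>0$ almost everywhere. Where $U>0$, the supremum is attained by a funded facility, because only finitely many $w_k$ exceed any positive number.

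Suppose that the individuals in $A_k$ are required to use facility $k$. By H\"older's inequality, the highest welfare is then (\ref{partition}). It is attained only if $q_k$ is proportional to $\mu(A_k)^p$ and $x_k$ is the centroid of $A_k$ whenever $\mu(A_k)>0$. Free choice can only raise welfare, so (\ref{partition}) never exceeds the optimal $W$.

At an optimum, assign almost every individual to the first of their best funded facilities. All these inequalities become equalities. In particular each funded facility receives a positive share, so no two of them are identical, and their markets overlap in null sets. This proves (\ref{foc}) and the claims about markets.

Finally, let $q_k\geq q_l>0$. Close $l$, and give its quality and its users to $k$. Nobody outside $M_l$ loses, and $x_l$ is the centroid of $M_l$. Optimality therefore requires $\theta(q_k+q_l)^\alpha-\theta q_l^\alpha\leq|x_k-x_l|^2$. The left side decreases in $q_l$, so it is at least $(2^\alpha-1)w_k$. This is (\ref{merge}).
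\end{proof}

\begin{lemma}\label{single}
Let $\alpha<2/(d+2)$ and $I=\{i:|i_1|+(|i_2|+\dots+|i_d|)/b\leq1\}$. Suppose that either
\begin{itemize}
\item[(a)] $\alpha\geq2/(2d+1)$ and $b=1/\sqrt{d(d+2)}$, so that $I=I(P_0)$; or
\item[(b)] $\alpha\geq1/(d+1)$ and $b>0$ is small enough.
\end{itemize}
Then for $\theta\geq1$ every social optimum has a single funded facility, located at the origin.
\end{lemma}
\begin{proof}
For $0\leq h\leq1$ let $F(h)=\int(h-1+|i|^2)_+\,d\mu$. This function is convex and increasing, and
\[
F(1)=V:=\int|i|^2\,d\mu=\frac{2\big(1+(d-1)b^2\big)}{(d+1)(d+2)}.
\]
We first find $\lambda\in(0,1)$ such that
\begin{equation}\label{tail}
F(h)\leq\lambda h^\beta\ \text{ on }[0,1]\qquad\text{and}\qquad(1-\lambda)^\beta>\beta\lambda.
\end{equation}

Let $h\leq1-b^2$ and $s=1-|i_1|$. We have $1-|i|^2\geq2s-(1+b^2)s^2$. This concave function of $s$ is at least $h$ at $s=h$ and at $s=1$, so the integrand of $F$ vanishes outside the two tips $\{s\leq h\}$. Each tip is the image of one half of $I$ under the map $j\mapsto i=(1-h)(\pm1,0,\dots,0)+hj$. By convexity, $h-1+|i|^2\leq h|j|^2$. Hence
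\[
F(h)\leq Vh^{d+1}\qquad\text{for }h\leq1-b^2.
\]

In case (a) we have $d(d+1)b^2\leq1$, so $(1-b^2)^{d+1}\leq1-(d+\frac12)b^2$. Thus $F(h)\leq V\big(1-(d+\frac12)(1-h)\big)$ at both ends of $[1-b^2,1]$, and by convexity in between. Bernoulli's inequality then gives $F(h)\leq Vh^{d+1/2}\leq Vh^\beta$ on all of $[0,1]$. Since $(d-1)b^2\leq2/15$ for every integer $d\geq2$,
\[
\beta V\leq\frac{17(2d+1)}{15(d+1)(d+2)}<\frac12.
\]
So $(1-V)^\beta\geq1-\beta V>\beta V$, and we take $\lambda=V$.

In case (b) take $\lambda=V(1-b^2)^{-d-1}$, so that $F(h)\leq\lambda h^{d+1}\leq\lambda h^\beta$. As $b\to0$, $\lambda$ tends to $\lambda_0=2/((d+1)(d+2))$, and $(1-\lambda_0)^\beta>1-\beta\lambda_0\geq\frac12\geq\beta\lambda_0$. So (\ref{tail}) holds for small $b$.

Now suppose that an optimum has two or more funded facilities, and let $q_1\geq q_2>0$ be the two highest qualities. Put $\delta=1-q_1^\alpha$ and $h=\delta+q_2^\alpha\in(0,1]$. We have $U\leq w_2+(w_1-w_2-|i-x_1|^2)_+$. Among balls of a given radius, the one centred at the origin has the largest intersection with the symmetric convex set $I$ (Anderson, 1955). The integral of our bound is therefore largest for $x_1=0$. As $\theta\geq1$,
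\[
W\leq\theta(1-\delta)-V+\int\big(\theta(h-1)+|i|^2\big)_+\,d\mu\leq\theta-V+\theta\big(F(h)-\delta\big).
\]
A single facility at the origin yields $\theta-V$, so $\delta\leq F(h)\leq\lambda h^\beta\leq\lambda h$. But then
\[
q_1+q_2=(1-\delta)^\beta+(h-\delta)^\beta\geq1-\beta\lambda h^\beta+(1-\lambda)^\beta h^\beta>1,
\]
which violates the budget. So there is one funded facility, and by Lemma \ref{necessary} it lies at the centroid of $I$.
\end{proof}

\begin{lemma}\label{minor}
Let $2/(2d+1)\leq\alpha<2/(d+2)$, and let $(P,\theta)$ be close to $(P_0,1)$. At every social optimum on $I(P)$,
\[
\Delta=o(1),\qquad m_0=1-o(1),\qquad\big|u_0(i)-(1-|i|^2)\big|\leq3\Delta\ \text{ on }I(P).
\]
Let $e\geq0$. If $\varrho(\psi)\leq1+e$ throughout a minor market, then $t\leq C(\Delta+e)$ and $|i|\geq1-C(\Delta+e)$ on that market. All such markets together have share at most $o(1)(\Delta+e)$.
\end{lemma}
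\begin{proof}
By Lemmas \ref{compact} and \ref{single}, $\Delta=o(1)$, and $w_k=o(1)$ for every minor $k$. The estimate for $u_0$ follows because $|i|\leq1+o(1)$. On a minor market $u_k\geq u_0$, so
\begin{equation}\label{cap}
|i-x_k|^2+1-|i|^2\leq w_k+3\Delta=o(1).
\end{equation}
Hence all minor markets lie within $o(1)$ of the points $(\pm1,0,\dots,0)$. In particular $m_0=1-o(1)$. On these markets $t=o(1)$, $|y|=1+o(1)$, and $\psi$ is within $o(1)$ of $0$ or $\pi$.

Since $\varrho\leq1+o(1)$ everywhere, we may assume $e=o(1)$. Let $\varrho\leq1+e$ on $M_k$, and let $\psi_k$ be the angle of $x_k\in M_k$. On $M_k$ we have $|i-x_k|\geq(1-o(1))|\psi-\psi_k|$ and
\[
1-|i|^2\geq1-(1+e)^2(1-t)^2-b^2t^2\geq(2-o(1))t-3e.
\]
So (\ref{cap}) gives
\[
(\psi-\psi_k)^2+2t\leq H,\qquad H=(1+o(1))(w_k+3\Delta+3e).
\]
By (\ref{coordinates}), the pair $(t,\psi)$ has density $d(d-1)\varrho^2t^{d-2}(1-t)/(2\operatorname{area}P)$ under $\mu$, and $\operatorname{area}P=2b+o(1)$. Integrating, and using $\int_{-1}^1(1-s^2)^{d-1}ds\leq\frac43$, we obtain
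\[
m_k\leq(1+o(1))\frac{d}{4b}\int\Big(\frac{H-s^2}2\Big)_+^{d-1}ds\leq(\gamma+o(1))H^{d-1/2},\qquad\gamma=\frac{d\,2^{1-d}}{3b}.
\]
Here $\gamma<1$, because $1/b<d+1$ and $d(d+1)\leq3\cdot2^{d-1}$. On the other hand, (\ref{foc}) and $\beta-1\leq d-\frac12$ give
\[
m_k=m_0(w_k/w_0)^{\beta-1}\geq(1-o(1))\,w_k^{d-1/2}.
\]
Thus $w_k\leq\gamma'(w_k+3\Delta+3e)$ for a constant $\gamma'<1$, and $H\leq C(\Delta+e)$. This bounds $t$ and, by (\ref{cap}), $1-|i|$. The bound on the total share follows because $\psi$ is confined to a set of length $o(1)$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

Bouchitt\'e, G., C. Jimenez and R. Mahadevan (2011). Asymptotic analysis of a class of optimal location problems. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 95, 382--419.

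Bourne, D. P. and R. Cristoferi (2021). Asymptotic optimality of the triangular lattice for a class of optimal location problems. \emph{Communications in Mathematical Physics} 387, 1549--1602.

Bourne, D. P., M. A. Peletier and F. Theil (2014). Optimality of the triangular lattice for a particle system with Wasserstein interaction. \emph{Communications in Mathematical Physics} 329, 117--140.

Buttazzo, G. and F. Santambrogio (2005). A model for the optimal planning of an urban area. \emph{SIAM Journal on Mathematical Analysis} 37, 514--530.

Cremer, H., A.-M. de Kerchove and J.-F. Thisse (1985). An economic theory of public facilities in space. \emph{Mathematical Social Sciences} 9, 249--262.

Giovanniello, M. A. and S. Tonin (2020). A note on the provision of a public service of different qualities. arXiv:2004.00669.

Gruber, P. M. (2004). Optimum quantization and its applications. \emph{Advances in Mathematics} 186, 456--497.

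Gy\"orgy, A., T. Linder, P. A. Chou and B. J. Betts (2003). Do optimal entropy-constrained quantizers have a finite or infinite number of codewords? \emph{IEEE Transactions on Information Theory} 49, 3031--3037.

\endgroup
\end{document}
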